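# Uniform convergence of the collective multigrid V-cycle for optimal control with spatially varying random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the collective multigrid algorithm of Ciaramella, Nobile and Vanzan for PDE-constrained optimization under uncertainty. Its convergence was known for two levels, one space dimension and random coefficients that are constant in space, without a mesh-independent rate. We prove that the suitably damped V-cycle converges on every Lipschitz polytope of dimension at most three, for random fields with $C^{1,\beta}$ realizations. One smoothing step suffices. The rate is independent of the mesh size, the number of levels, the number of samples, the quadrature weights and the regularization parameter. The coarsest mesh must resolve the field, but it does not depend on the regularization parameter. The regularity assumption is sharp in the Hölder scale: for uniformly Lipschitz coefficients, the two-level method can diverge on arbitrarily fine meshes.

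**Keywords:** multigrid, collective smoothers, optimization under uncertainty

**MSC:** 65N55, 65F10, 49M41

## 1 Introduction

This manuscript is concerned with the multigrid solution of the saddle-point system

$$
M\mathbf y_j+A_j\mathbf p_j=M\mathbf y_d,\qquad \nu M\mathbf u-\sum_{l=1}^N\zeta_lM\mathbf p_l=0,\qquad A_j\mathbf y_j-M\mathbf u=M\mathbf f, \tag{1}
$$

for $j=1,\dots,N$. Here $M$ is a mass matrix, $A_j$ is the stiffness matrix of the $j$-th sample of a random diffusion coefficient, $\zeta_j$ are quadrature weights and $\nu>0$ is the regularization parameter. The system characterizes the deterministic control that minimizes an expected tracking cost.

Ciaramella, Nobile and Vanzan [5] proposed a V-cycle for (1) whose smoother updates the $2N+1$ unknowns of each node together, in $O(N)$ operations. Their experiments with log-normal fields show iteration counts that hardly depend on the mesh, on $N$ or on $\nu$. Their main theorem gives the spectrum of the undamped two-level method, and concludes that it converges, for finite differences on an interval and a spatially constant coefficient. It does not give a uniform rate: for $N\ge2$ and an even number $n$ of smoothing steps, that spectrum contains $\cos^n(\pi h)$.

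More is known for $N=1$. Collective smoothers have been studied by local Fourier analysis [2], and Takacs and Zulehner [14] proved rates for them that are independent of $h$ and $\nu$. Robust W-cycle estimates for other smoothers are given in [4, 13, 15]. These results concern a control that acts on the whole state, whereas in (1) one control acts on $N$ states governed by noncommuting matrices. For $N>1$, block preconditioners are analyzed in [9], where robustness in $\nu$ involves an additional solve coupling all samples. Collective multigrid for stochastic Galerkin systems is tested in [11]. We know of no multigrid convergence theorem for (1) that is uniform in $N$ and $\nu$ for spatially varying random coefficients.

We prove such a theorem for the V-cycle of [5] (Theorem 9), on domains that need not be convex. The main device is a change of basis in the sample space that varies from point to point. In this basis, the V-cycle is close, uniformly in $N$ and $\nu$, to a direct sum of $2N-2$ Poisson cycles and one complex scalar cycle. The coefficients must have Hölder continuous gradients, and we show that bounded gradients are not enough (Theorem 11).

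Several classical ideas enter the proof. The level-by-level comparison of two V-cycles comes from Bramble, Kwak and Pasciak [3], and the duality argument on the coarse level from Schatz [12]. Applied directly to (1), they require a coarsest mesh that is refined as $\nu\to0$. We also use superapproximation [8], exponential weights in the manner of Combes and Thomas [6], and the well-known complex form of the deterministic optimality system (see, e.g., [1]).

The result has some limits. To cover all $\nu>0$, the damping parameter must lie below a threshold that we do not compute. For the full range $\theta<2/(d+1)$, which for $d=2$ includes the value $1/2$ used in [5], we need $\nu$ to exceed a multiple of the fourth power of the coarsest mesh size. Local and boundary controls, and the nonlinear problems of [5], are not treated.

Section 2 introduces the problem and Section 3 the algorithm. Section 4 contains the convergence analysis, Section 5 the counterexample, and Section 6 our conclusions.

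## 2 The linear-quadratic problem and its discretization

Let $\mathcal D\subset\mathbb R^d$, $d\le3$, be a bounded connected Lipschitz polytope. Let $\kappa_1,\dots,\kappa_N$ be samples of a positive random field, with weights $\zeta_j>0$ summing to one. We consider

$$
\min_{u\in L^2(\mathcal D)}\ \frac12\sum_{j=1}^N\zeta_j\|y_j-y_d\|^2+\frac\nu2\|u\|^2,\qquad -\nabla\cdot(\kappa_j\nabla y_j)=u+f,\quad y_j\in H_0^1(\mathcal D).
$$

**Assumption 1.** There are $\beta\in(0,\frac12]$ and $b\ge0$ such that $\|\nabla\log\kappa_j\|_{C^{0,\beta}(\overline{\mathcal D})}\le b$ for all $j$.

No bound is imposed on the size of the $\kappa_j$. We equip $\mathbb R^N$ with the inner product $\langle v,w\rangle=\sum_j\zeta_jv_jw_j$ and its norm $|\cdot|$. We set $\mathbf 1=(1,\dots,1)^\top$, $\widehat{\mathbb E}v=\langle\mathbf 1,v\rangle$ and $\kappa=\operatorname{diag}(\kappa_j)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ denote the $L^2(\mathcal D)$ inner product and norm of scalar or $\mathbb R^N$-valued functions. Define

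$$
\sigma(x)=|\kappa(x)^{-1}\mathbf 1|=\Big(\sum_j\zeta_j\kappa_j(x)^{-2}\Big)^{1/2},
$$

and let $\Gamma$ be any upper bound for $\max\sigma/\min\sigma$.

Let $V_0\subset\dots\subset V_L\subset H_0^1(\mathcal D)$, $L\ge1$, be the continuous piecewise linear spaces on nested, uniformly shape-regular simplicial meshes. The elements of level $k$ have diameter uniformly comparable to $h_k=2^{-k}h_0\le1$. We denote by $I_k$ the nodal interpolant and by $Q_k$ the $L^2$ projection.

Constants $c,C$ depend only on $\mathcal D$, the mesh regularity, $\Gamma$ and the parameters $\theta,n_1,n_2$ of the cycle. We write $C_b$ for a constant bounded by $\exp(C'(1+b))$, where $C'$ may also depend on $\beta$. No constant depends on $h_0$, $L$, $N$, $\nu$ or the weights.

Let $A$ be the Dirichlet Laplacian, and let $\dot H^r$ be the Hilbert scale with norms $\|v\|_r=\|A^{r/2}v\|$. We use the following standard facts; see [7] for the regularity statement in (H1) and [10] for (H3) and (H4). Their constants depend on the exponents, and are the same for vector-valued functions in any dimension $N$.

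* **(H1)** Let $0<r<\frac12$. With $v$ extended by zero, $\|v\|_r^2\simeq\|v\|^2+\int_{\mathbb R^d}\|v(\cdot+z)-v\|_{L^2(\mathbb R^d)}^2|z|^{-d-2r}dz$. For $v\in H_0^1$, we have $\|v\|_{1+r}\simeq\|\nabla v\|_r$ and $\|\nabla v\|_{-r}\le C\|v\|_{1-r}$.
* **(H2)** Consequently, multiplication by a matrix-valued function $G$ has norm at most $C\|G\|_{C^{0,\beta}}$ on $\dot H^r$ for $|r|<\beta$, and at most $C\|G\|_{C^{1,\beta}}$ for $0\le r<1+\beta$. Matrices are measured in the operator norm.
* **(H3)** Let $0\le t\le r<\frac32$. Then $\|v-Q_kv\|_t\le Ch_k^{r-t}\|v\|_r$ on $\dot H^r$, and $\|v\|_r\le Ch_k^{t-r}\|v\|_t$ on $V_k$.
* **(H4)** $\sum_{k\ge1}h_k^{-2}\|(Q_k-Q_{k-1})v\|^2\le C\|v\|_1^2$.

By (H3), the Ritz projections of the Laplacian are uniformly bounded on $\dot H^{1+r}$ for $0\le r\le\frac14$, and by duality for $|r|\le\frac14$. The inverse inequalities with exponents $t\pm\frac14$ give

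$$
|(A^{t/2}v_k,A^{t/2}v_l)|\le C\,2^{-|k-l|/4}\,h_k^{-t}\|v_k\|\,h_l^{-t}\|v_l\|,\qquad v_k\in V_k,\ v_l\in V_l,\ |t-1|\le\tfrac18. \tag{2}
$$

We also need two perturbation bounds, both obtained by expanding the products. If all products of consecutive operators $\widehat F_t$ have norm at most $K\ge1$, then

$$
\Big\|\prod_tF_t-\prod_t\widehat F_t\Big\|\le K(e^{K\epsilon}-1),\qquad \epsilon=\sum_t\|F_t-\widehat F_t\|. \tag{3}
$$

If $\|\widehat F^n\|\le Kq^n$ for all $n\ge0$, then

$$
\|F^n\|\le K\big(q+K\|F-\widehat F\|\big)^n. \tag{4}
$$

## 3 The collective V-cycle

We define the cycle for a general form $\mathcal S$ on spaces $X_k$ of vector-valued functions with components in $V_k$. For $\mathbf v\in X_k$, let $\mathbf v^{[i]}\in X_k$ agree with $\mathbf v$ at node $i$ and vanish at the other nodes. Let $P_k$ be the Galerkin projection onto $X_k$, and define $T_k\mathbf x\in X_k$ by

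$$
\sum_i\mathcal S\big((T_k\mathbf x)^{[i]},\mathbf v^{[i]}\big)=\mathcal S(\mathbf x,\mathbf v)\qquad\forall\,\mathbf v\in X_k.
$$

A collective Jacobi step with damping $\theta$ multiplies the error by $I-\theta T_k$. We use Galerkin coarse matrices, $n_1$ pre-smoothing steps and $n_2$ post-smoothing steps, with $\bar n=n_1+n_2\ge1$. The error operator of the V-cycle on $X_L$ is then

$$
E=(I-\theta T_L)^{n_2}\cdots(I-\theta T_1)^{n_2}(I-P_0)(I-\theta T_1)^{n_1}\cdots(I-\theta T_L)^{n_1}. \tag{5}
$$

A *partial product* is a product of some of these factors, in any order. Until Section 5 we assume $0<\theta<2/(d+1)$.

Multiplying the equations of sample $j$ in (1) by $\zeta_j$ does not change the iterates. Hence Algorithm 1 of [5] is the cycle (5) for the form

$$
(y,y')+\nu(u,u')+a(y,p')+a(y',p)-(u,\widehat{\mathbb E}p')-(u',\widehat{\mathbb E}p),
$$

where $a(y,p)=(\nabla y,\kappa\nabla p)$.

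**Lemma 2 (Elimination of the control).** *In the variables $(y,p)$ and $u^\circ=u-\nu^{-1}\widehat{\mathbb E}p$, the error operator is block diagonal. The block of $u^\circ$ has $L^2$ norm at most $1-\theta/2$. The other block is the cycle $E$ on $X_k=V_k^N\times V_k^N$ for*

$$
\mathcal S\big((y,p),(y',p')\big)=(y,y')+a(y,p')+a(y',p)-\nu^{-1}(\widehat{\mathbb E}p,\widehat{\mathbb E}p'). \tag{6}
$$

*Proof.* The change of variables acts node by node, and turns the full form into $\mathcal S+\nu(u^\circ,u^{\circ\prime})$. The form $\mathcal S$ is nondegenerate on $Y^N\times Y^N$ for every subspace $Y\subset V_L$. Indeed, for an element of the kernel, testing with $(y,-p)$ gives $y=0$, and testing with $(p,0)$ then gives $p=0$. Thus the cycle is well defined and decouples.

The diagonally scaled mass matrix has its spectrum in $[\frac12,\frac{d+2}2]$ by [16]. Hence all factors of the cycle for $u^\circ$ are nonexpansive in $L^2$, and those of level $L$ have norm at most $1-\theta/2$ on $V_L$. ∎

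## 4 Convergence analysis

### 4.1 Two scalar cycles

Let $\tau\ge0$, and let $m$ be a measurable function with $\tau/\Gamma\le m\le\tau$. On complex-valued functions, consider the sesquilinear forms

$$
B(v,\phi)=(\nabla v,\nabla\phi)+\mathrm i(mv,\phi),\qquad (v,\phi)_+=(\nabla v,\nabla\phi)+(mv,\phi).
$$

In this subsection, $T_k$, $P_k$ and the cycle $E^m$ refer to $B$, and $T_k^+$, $P_k^+$, $E^+$ to $(\cdot,\cdot)_+$. In particular, $E^0$ is the Poisson cycle.

We have $|B(v,\phi)|\le\|v\|_+\|\phi\|_+$ and $\sqrt2\,|B(v,v)|\ge\|v\|_+^2$. The nodal form $B_k(v,\phi)=\sum_iB(v^{[i]},\phi^{[i]})$ satisfies the same inequalities on $V_k$ for the norm

$$
|v|_k^2=\sum_i\|v^{[i]}\|_+^2\simeq(h_k^{-2}+\tau)\|v\|^2.
$$

Since a simplex has $d+1$ vertices, $\|v\|_+^2\le(d+1)|v|_k^2$.

Let $k_*$ be the number of levels $k\in\{1,\dots,L\}$ with $\tau h_k^2>1$, and let $0\le\ell\le k_*$. For $\phi_k,\phi_k'\in V_k$, with all sums taken over levels at least $\max\{\ell,1\}$,

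$$
\sum_{k,l}\big(|(\nabla\phi_k,\nabla\phi'_l)|+|(m\phi_k,\phi'_l)|\big)\le C(k_*-\ell+1)\Big(\sum_k|\phi_k|_k^2\Big)^{1/2}\Big(\sum_k|\phi'_k|_k^2\Big)^{1/2}. \tag{7}
$$

This follows from (2) and from $\|m^{1/2}\phi_k\|\le C\min\{1,\tau^{1/2}h_k\}|\phi_k|_k$.

**Lemma 3 (The complex cycle).** *The following hold in the norm $\|\cdot\|_+$.*

*(a) All partial products are bounded by $C$.*

*(b) There are constants $c_0>0$ and $q_0<1$ such that $\|E^m\|\le q_0$ on $V_L$ whenever $\tau h_0^2\le c_0$.*

*(c) There is $\theta_0>0$, depending only on $\mathcal D$, the mesh regularity, $\Gamma$, $n_1$ and $n_2$, such that $\|(E^m)^n\|\le C\theta^{-1}(1-c\theta)^n$ on $V_L$ for all $\theta\le\theta_0$, $\tau\ge0$ and $n\ge0$.*

*Proof.* (a) Set $\varepsilon_k=\min\{\tau h_k^2,(\tau h_k^2)^{-1}\}^{1/2}$, so that $\sum_k\varepsilon_k\le4$. For $\tau h_k^2\le1$ and $\tau h_k^2>1$, respectively, write

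$$
B(v,\phi)=(v,\phi)_++(\mathrm i-1)(mv,\phi),\qquad -\mathrm iB(v,\phi)=(v,\phi)_+-(1+\mathrm i)(\nabla v,\nabla\phi).
$$

In both cases the last term is bounded by $C\varepsilon_k\|v\|_+|\phi|_k$ for $\phi\in V_k$. Applying this to both sides of the equation defining $T_k$ gives $|T_kv-T_k^+v|_k\le C\varepsilon_k\|v\|_+$. Moreover,

$$
\|v-\theta T_k^+v\|_+^2\le\|v\|_+^2-\theta\big(2-\theta(d+1)\big)|T_k^+v|_k^2.
$$

Therefore

$$
\|v-\theta T_kv\|_+^2\le(1+C\theta\varepsilon_k)\|v\|_+^2-\theta\big(2-\theta(d+1)\big)|T_kv|_k^2, \tag{8}
$$

with $C$ independent of $\theta$. Together with $\|I-P_0\|\le\sqrt2$, this proves (a).

(b) Let $\tau h_0^2\le1$. By [17, Theorem 4.4], successive subspace correction for an inner product satisfies

$$
\|E^+\|^2\le1-\frac{2-\omega}{K_0(1+K_1)^2}.
$$

Here $\omega<2$ bounds the norms of the correction operators, $K_0$ is the constant of a stable decomposition, and $K_1$ is the strengthened Cauchy–Schwarz constant. In our case $\omega=\max\{1,\theta(d+1)\}$, $K_0\le C$ by (H3) and (H4), and $K_1\le C$ by (7). Since $\sum_k\varepsilon_k\le2\tau^{1/2}h_0$, by (3) it remains to show that $P_0-P_0^+$ is small.

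Let $w=(I-P_0)v$, and let $\Phi$ solve $(A-\mathrm im)\Phi=mw$. Then $\|\Phi\|_+\le C\|m^{1/2}w\|$ and $\|A\Phi\|\le C\tau^{1/2}\|m^{1/2}w\|$, so $\|\Phi\|_{5/4}\le C\tau^{1/8}\|m^{1/2}w\|$. From $\|m^{1/2}w\|^2=B(w,\Phi-Q_0\Phi)$ we obtain

$$
\|m^{1/2}w\|\le C(\tau h_0^2)^{1/8}\|v\|_+.
$$

Since $(w,\phi)_+=(1-\mathrm i)(mw,\phi)$ for $\phi\in V_0$, the function $P_0^+w=(P_0^+-P_0)v$ obeys the same bound in $\|\cdot\|_+$.

(c) Let $\theta\le1/(d+1)$. In this part, the constants do not depend on $\theta$. Write $E^m=F_2(I-P_0)F_1$, and consider $G=(I-P_0)F_1F_2$ on $V_L\cap\ker P_0$. Then $(E^m)^{n+1}=F_2G^n(I-P_0)F_1$.

Let $R_0\ge2$ be an integer, and set $\epsilon=(\log R_0)^{-1/2}+\theta R_0$. We claim that, if $\epsilon$ is small enough, there are no $v\in V_L\cap\ker P_0$ and $\mu\in\mathbb C$ with

$$
Gv=\mu v+g,\qquad\|v\|_+=1,\qquad|\mu|\ge1,\qquad\|g\|_+\le\theta/R_0.
$$

This suffices. Fix $R_0$ large and then $\theta_0$ small. The resolvent of $G$ is then bounded by $R_0/\theta$ for $|\mu|\ge1$, and hence by $2R_0/\theta$ for $|\mu|\ge1-\theta/(2R_0)$. Cauchy's formula gives (c).

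Suppose that such $v$ and $\mu$ exist. Write the steps of $F_1F_2$ as

$$
v^0=v,\qquad z_t=T_{k_t}v^{t-1},\qquad v^t=v^{t-1}-\theta z_t,\qquad t=1,\dots,\bar nL.
$$

The levels $k_t$ first increase and then decrease. Let $v'$ be the last iterate, and set $\Sigma=\sum_t|z_t|_{k_t}^2$.

*Step 1: $\Sigma\le C$.* By (8) and (a), $\|v'\|_+^2\le1+C\theta-\theta\Sigma$. We have $v'=Gv+\phi_0$ with $\phi_0=-\theta P_0\sum_tz_t$, and (7) gives $\|\phi_0\|_+\le C\theta(1+k_*)^{1/2}\Sigma^{1/2}$. Since $B(Gv,\phi_0)=0$, the inverse inequality yields

$$
|(Gv,\phi_0)_+|=\sqrt2\,|(\nabla Gv,\nabla\phi_0)|\le C2^{-k_*}\|\phi_0\|_+\le C\theta\Sigma^{1/2}.
$$

Thus $(1-\theta)^2\le\|Gv\|_+^2\le1+C\theta-\theta\Sigma+C\theta\Sigma^{1/2}$, which bounds $\Sigma$.

*Step 2: choice of a level.* We choose $0\le\ell\le k_*$ such that $R=k_*-\ell+1\le R_0$. If $k_*<R_0$, take $\ell=0$. Otherwise, since $\sum_{R\le R_0}1/R\ge\log R_0$, we can take $\ell\ge1$ with

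$$
\sum_{t:\,k_t=\ell}|z_t|_\ell^2\le\frac{\Sigma}{R\log R_0}.
$$

Let $w=v^{n_2\ell}$ be the iterate after the ascending steps on levels up to $\ell$. Then

$$
\|P_\ell w\|_+\le C\epsilon R^{-1/2}. \tag{9}
$$

For $\ell=0$ the left side vanishes. For $\ell\ge1$, take a step $t$ on level $\ell$. By (7), $\|w-v^{t-1}\|_+\le C\theta R^{1/2}$. Since $\tau h_\ell^2>1$, we also have

$$
|B(v^{t-1},\phi)|=|B_\ell(z_t,\phi)|\le C|z_t|_\ell\|\phi\|_+\qquad\forall\,\phi\in V_\ell.
$$

These two bounds give (9).

Put $\bar w=w-P_\ell w$. Since $Gv$ is obtained from $w$ by a partial product, (a) and (9) give $c\le\|\bar w\|_+\le C$ for small $\epsilon$.

From now on, sums run over the steps with $k_t>\ell$. These steps are consecutive, so $\bar w=v^{t-1}+\theta\sum_{t'<t}z_{t'}-P_\ell w$. By (7) and (9), for arbitrary $\phi_t\in V_{k_t}$,

$$
\Big|B\Big(\bar w,\sum_t\phi_t\Big)-\sum_tB_{k_t}(z_t,\phi_t)\Big|\le C\epsilon\Big(\sum_t|\phi_t|_{k_t}^2\Big)^{1/2}. \tag{10}
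$$

*Step 3: two tests.* Write $B(\bar w,\bar w)=a_1+\mathrm ia_2$ and $\sum_tB_{k_t}(z_t,z_t)=\alpha_1+\mathrm i\alpha_2$. All four numbers are nonnegative and at most $C$.

Modulo $V_\ell$ we have $v\equiv w$ and $Gv\equiv w-\theta\sum_tz_t$, so $(1-\mu)\bar w\equiv\theta\sum_tz_t+g$. Apply $B(\bar w,\cdot)$, which vanishes on $V_\ell$, and use (10) with $\phi_t=z_t$. With $\lambda=(1-\bar\mu)/\theta$, this gives

$$
\lambda(a_1+\mathrm ia_2)=\alpha_1+\mathrm i\alpha_2+O(\epsilon).
$$

Hence $|\lambda|\le C$, and $|\mu|\ge1$ implies $\operatorname{Re}\lambda\le\theta|\lambda|^2/2\le C\epsilon$. Multiplying by $a_1-\mathrm ia_2$ and taking real parts yields $a_1\alpha_1+a_2\alpha_2\le C\epsilon$.

Next take $\phi_t=\bar n^{-1}(Q_{k_t}-Q_{k_t-1})\bar w$ in (10), so that $\sum_t\phi_t=\bar w-Q_\ell\bar w$. We estimate the gradient terms by (H4), and the mass terms by $L^2$ orthogonality:

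$$
c\le|B(\bar w,\bar w)|\le C(a_1\alpha_1)^{1/2}+C(a_2\alpha_2)^{1/2}+C\epsilon\le C\epsilon^{1/2}.
$$

This is a contradiction for small $\epsilon$. ∎

**Lemma 4 (The Poisson cycle in shifted norms).** *Let $m=0$. There are constants $s_0>0$ and $q_1<1$ such that, for $|r|\le s_0$, all partial products are bounded by $C$ on $\dot H^{1+r}$, and $E^0P_L$ has norm at most $q_1$ on this space.*

*Proof.* The Ritz projections are bounded, so for the first claim it suffices to consider smoothing steps. Let $z_t=T_{k_t}v^{t-1}$ and $v^t=v^{t-1}-\theta z_t$, with $v^0=v$ real. For $|r|\le\frac18$, set $\tilde z_t=h_{k_t}^{-r}z_t$ and $\Sigma=\sum_t|\tilde z_t|_{k_t}^2$. Test the equation for $z_t$ with $h_{k_t}^{-r}\tilde z_t$ and sum over $t$. By (2),

$$
\Sigma+\theta\sum_{t'<t}2^{r(k_t-k_{t'})}(\nabla\tilde z_{t'},\nabla\tilde z_t)\le\|v\|_{1+r}\Big\|\sum_th_{k_t}^{-r}\tilde z_t\Big\|_{1-r}\le C\|v\|_{1+r}\Sigma^{1/2}.
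$$

Without the weights $2^{r(k_t-k_{t'})}$, the double sum is at least $-\frac12\sum_t\|\nabla\tilde z_t\|^2\ge-\frac{d+1}2\Sigma$. By (2), the weights change it by at most $C|r|\Sigma$. Since $\theta(d+1)<2$, there is $r_0>0$ such that, for $|r|\le r_0$,

$$
\Big\|\sum_tz_t\Big\|_{1+r}\le C\Sigma^{1/2}\le C\|v\|_{1+r}.
$$

Finally, interpolation with Lemma 3(b) bounds the norm of $E^0P_L$ by $q_0^{1-|r|/r_0}C^{|r|/r_0}$. This is at most $(1+q_0)/2$ for small $|r|$. ∎

We fix $s=\min\{s_0,\beta/4\}$ for the rest of the section.

### 4.2 A moving basis in the sample space

Define, pointwise in $x$,

$$
e=\frac{\kappa^{-1}\mathbf 1}{\sigma},\qquad U=2\,\frac{(e+\mathbf 1)\langle e+\mathbf 1,\cdot\rangle}{|e+\mathbf 1|^2}-I,\qquad m=\Big(1+\frac{\sigma^2}\nu\Big)^{1/2}.
$$

The map $U$ is orthogonal and $U\mathbf 1=e$. With $\tau=\max m\ge1$, we have $\tau/\Gamma\le m\le\tau$.

Fix $x_0\in\mathcal D$. The functions

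$$
(\kappa/\kappa(x_0))^{\pm1},\qquad(\sigma/\sigma(x_0))^{\pm1},\qquad e,\qquad U,\qquad(m/\tau)^{\pm1/2}
$$

have $C^{1,\beta}$ norm at most $C_b$. For the first, this follows from Assumption 1. For the others we use three observations: $\sigma/\sigma(x_0)=|\kappa(x_0)\kappa^{-1}e(x_0)|$; the entries of $e$ are positive, so $|e+\mathbf 1|^2\ge2$; and $m^2/m(x_0)^2$ is a convex combination of $1$ and $\sigma^2/\sigma(x_0)^2$.

The new unknown is $\mathbf z=(\eta,\xi,\psi)$, where $\xi=(\xi_1,\xi_2)$ has values in $\mathbb R^2$, and $\eta,\psi$ have values in $\mathbf 1^\perp\subset\mathbb R^N$. We define the pointwise isomorphism $J\mathbf z=(y,p)$ by

$$
y=U(m^{1/2}\xi_1\mathbf 1+\eta),\qquad p=\kappa^{-1}U(m^{-1/2}\xi_2\mathbf 1+\psi). \tag{11}
$$

Since $\widehat{\mathbb E}p=\sigma\langle e,\kappa p\rangle$, we have

$$
\widehat{\mathbb E}p=\sigma m^{-1/2}\xi_2. \tag{12}
$$

For $r\in\{-s,0,s\}$, let $Z^r$ be the space with norm

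$$
\|\mathbf z\|_{Z^r}^2=\|\eta\|_{1-s+r}^2+\|\xi\|_{1+r}^2+\tau\|\xi\|_r^2+\|\psi\|_{1+s+r}^2.
$$

The opposite shifts for $\eta$ and $\psi$ will make the perturbations summable over the levels.

We compare $\widetilde{\mathcal S}(\mathbf z,\mathbf z')=\mathcal S(J\mathbf z,J\mathbf z')$ with the decoupled symmetric form

$$
\begin{aligned}
\widehat{\mathcal S}(\mathbf z,\mathbf z')={}&(\nabla\eta,\nabla\psi')+(\nabla\psi,\nabla\eta')\\
&+(m\xi_1,\xi_1')+(\nabla\xi_1,\nabla\xi_2')+(\nabla\xi_2,\nabla\xi_1')-(m\xi_2,\xi_2').
\end{aligned}
$$

Its equations for $\xi$ are the real and imaginary parts of $(A+\mathrm im)(\xi_1+\mathrm i\xi_2)$. Let $Z_k$ be the space of those $\mathbf z$ with components in $V_k$. The cycle $\widehat E$ of $\widehat{\mathcal S}$ on these spaces acts as $E^0$ on $\eta$ and $\psi$, and as $E^m$ on $\xi_1+\mathrm i\xi_2$.

**Lemma 5 (Splitting of the form).** *We have $\widetilde{\mathcal S}=\widehat{\mathcal S}+\mathcal K$, where*

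$$
\mathcal K(\mathbf z,\mathbf z')=\mathcal K_0(\mathbf z,\mathbf z')+\mathcal K_0(\mathbf z',\mathbf z)+\mathcal K_1(\mathbf z,\mathbf z')
$$

*and, for $t\in\{0,s\}$,*

$$
|\mathcal K_0(\mathbf z,\mathbf z')|\le C_b\tau^{1/2}\|\psi\|_{1+t}\|\xi_1'\|_{-t},\qquad|\mathcal K_1(\mathbf z,\mathbf z')|\le C_b\|\mathbf z\|_{1-2s}\|\mathbf z'\|_{1-2s}. \tag{13}
$$

*In particular, $\widetilde{\mathcal S}$ extends to a bounded symmetric form on $Z^0$, and*

$$
|\mathcal K(\mathbf z,\mathbf z')|\le C_b\|\mathbf z\|_{Z^{-s}}\|\mathbf z'\|_{Z^0}. \tag{14}
$$

*Proof.* By (11) and (12), the two mass terms of (6) add up to

$$
(m\xi_1,\xi_1')-(m\xi_2,\xi_2')+(\eta,\eta')+(m^{-1}\xi_2,\xi_2').
$$

We put the last two terms into $\mathcal K_1$.

Expand $a(y',p)$ by the product rule. Since $U$ is orthogonal, the terms in which both derivatives fall on the unknowns give $(\nabla\xi_1',\nabla\xi_2)+(\nabla\eta',\nabla\psi)$. Let $\mathcal K_0$ collect the terms that pair $\psi$ with $\xi_1'$.

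Every other term contains at most one derivative of an unknown. Its coefficient has $C^{0,\beta}$ norm at most $C_b$, because $\tau\ge1$ and the factor $m^{1/2}$ occurs only together with $m^{-1/2}$. Such terms satisfy the bound for $\mathcal K_1$, since by (H1) and (H2)

$$
|(G\,\partial_lv,v')|\le C_b\|G\|_{C^{0,\beta}}\|v\|_{1-2s}\|v'\|_{2s},\qquad 2s\le1-2s.
$$

It remains to estimate $\mathcal K_0=a(m^{1/2}\xi_1'e,\kappa^{-1}U\psi)$. The factor multiplying $m^{1/2}\partial_l\xi_1'$ is

$$
\langle e,\kappa\,\partial_l(\kappa^{-1}U\psi)\rangle=\sigma^{-1}\partial_l\widehat{\mathbb E}[\kappa^{-1}U\psi]=0,
$$

by (12). Thus $\xi_1'$ appears only undifferentiated, with coefficients of $C^{0,\beta}$ norm at most $C_b\tau^{1/2}$. Now (H1) and (H2) give (13). The form $a(y,p')$ is treated symmetrically, and (14) follows from (13). ∎

**Lemma 6 (Uniform stability).** *Let $r\in\{0,s\}$ and $F\in(Z^{-r})'$. Each of the problems $\widehat{\mathcal S}(\mathbf z,\cdot)=F$ and $\widetilde{\mathcal S}(\mathbf z,\cdot)=F$ has a unique solution in $Z^0$, and*

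$$
\|\mathbf z\|_{Z^r}\le C_b\|F\|_{(Z^{-r})'}.
$$

*Proof.* We start with $\widehat{\mathcal S}$, for which the claim on $\eta$ and $\psi$ is immediate. Set $[v]_r^2=\|v\|_{1+r}^2+\tau\|v\|_r^2$. We need $(A+\mathrm im)^{-1}$ to be bounded from the dual of $[\cdot]_{-r}$ to $[\cdot]_r$.

For $r=0$ this is the coercivity of $B$. For $r=1$, testing with $Av$ gives

$$
\|Av\|^2+\mathrm i(m\nabla v,\nabla v)=(F,Av)-\mathrm i(v\nabla m,\nabla v).
$$

The left side has modulus at least $c[v]_1^2$. Moreover $[Av]_{-1}=[v]_1$, and the last term is bounded by $C_b[v]_0[v]_1$. This proves the case $r=1$, and interpolation gives $r=s$.

We turn to $\widetilde{\mathcal S}$. By (14) and symmetry, $\widehat{\mathcal S}^{-1}\mathcal K$ maps $Z^{-s}$ to $Z^0$ and $Z^0$ to $Z^s$, with norms at most $C_b$. Hence $\widetilde{\mathcal S}$ is Fredholm of index zero on $Z^0$, and the case $r=s$ follows from the case $r=0$.

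For $(y,p)=J\mathbf z$, introduce the Hilbert norm

$$
\|\mathbf z\|_*^2=\|\eta\|^2+\|m^{1/2}\xi\|^2+\|\psi\|^2=\|y\|^2+\|\kappa p\|^2+\nu^{-1}\|\widehat{\mathbb E}p\|^2. \tag{15}
$$

Any solution satisfies $\|\mathbf z\|_{Z^0}\le C_b(\|F\|_{(Z^0)'}+\|\mathbf z\|_{Z^{-s}})$. We apply the interpolation and Young inequalities to the last norm, and use $\tau^{1/2}\|\xi\|_{-s}\le C\|\mathbf z\|_*$. This gives

$$
\|\mathbf z\|_{Z^0}\le C_b\big(\|F\|_{(Z^0)'}+\|\mathbf z\|_*\big). \tag{16}
$$

Suppose first that $F=(\mathbf g,\cdot)_*$. Any solution then lies in $Z^s\subset H_0^1$, and by density the equation holds for all $H_0^1$ test functions. We test (6) with $(y,-p)$ and with $(\kappa(x_0)p,0)$. With the Poincaré inequality, we obtain

$$
\|y\|^2+\nu^{-1}\|\widehat{\mathbb E}p\|^2\le\|\mathbf g\|_*\|\mathbf z\|_*,\qquad\|\kappa p\|\le C_b\big(\|\mathbf g\|_*+\|y\|\big).
$$

Thus $\|\mathbf z\|_*\le C_b\|\mathbf g\|_*$, and (16) gives $\|\mathbf z\|_{Z^0}\le C_b\|\mathbf g\|_*$. In particular $\widetilde{\mathcal S}$ is injective, hence invertible.

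For general $F$, let $\mathbf z'$ be the solution with right-hand side $(\mathbf z,\cdot)_*$. By symmetry,

$$
\|\mathbf z\|_*^2=F(\mathbf z')\le C_b\|F\|_{(Z^0)'}\|\mathbf z\|_*,
$$

and (16) concludes the proof. ∎

The map $J$ does not preserve piecewise linear functions. For $\mathbf v\in Z_k$, define

$$
\Delta_k\mathbf v=J^{-1}I_k(J\mathbf v)-\mathbf v.
$$

Then $J(I+\Delta_k)$ is a bijection from $Z_k$ to $X_k$ that acts node by node.

**Lemma 7 (Interpolation defect).** *For all $\mathbf v\in Z_k$, we have $\|\Delta_k\mathbf v\|_{Z^0}\le C_bh_k^s\|\mathbf v\|_{Z^0}$.*

*Proof.* Write $h=h_k$. Let $\|G\|_{C^{1,\beta}}\le C_b$, and let $v$ have components in $V_k$. We first show that, for fixed $0\le t\le\beta$ and $0\le r<1+\beta$,

$$
\|I_k(Gv)-Gv\|_r\le C_bh^{1+t-r}\|v\|_t. \tag{17}
$$

Set $w=I_k(Gv)-Gv$. For each element $K$, let $\mu_K=h^\beta\|v\|_{L^\infty(K)}+h\|\nabla v\|_{L^\infty(K)}$. On $K$, the gradients of $v$ and $I_k(Gv)$ are constant, and $w$ vanishes at the vertices. Hence

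$$
h^{-1}\|w\|_{L^\infty(K)}+\|\nabla w\|_{L^\infty(K)}+h^\beta|\nabla w|_{C^{0,\beta}(K)}\le C_b\mu_K.
$$

By (H3), $\mu^2:=\sum_K|K|\mu_K^2\le C_bh^{2t}\|v\|_t^2$. This proves (17) for $r=0,1$, and by interpolation for $r\le1$.

For $|z|\le h$, the points $x\in K$ with $x+z\notin K$ or $x-z\notin K$ fill a fraction $O(|z|/h)$ of $K$. Since $\beta\le\frac12$, it follows that

$$
\|\nabla w(\cdot+z)-\nabla w\|_{L^2(\mathbb R^d)}\le C_b\,\mu\min\{1,|z|/h\}^\beta.
$$

Integrating in (H1) gives (17) for $r>1$.

Now let $\mathbf v=(\eta,\xi,\psi)$, $(y,p)=J\mathbf v$ and $\Delta_k\mathbf v=(\delta\eta,\delta\xi,\delta\psi)$. We use (11), (H2) and (17) with $t=0$, $s$ and $2s$, respectively:

$$
\begin{aligned}
\|\delta\eta\|_{1-s}+\tau^{1/2}\|\delta\xi_1\|&\le C_b\|I_ky-y\|_{1-s}\le C_bh^s\big(\tau^{1/2}\|\xi_1\|+\|\eta\|\big),\\
\|\delta\xi_1\|_1&\le C_b\tau^{-1/2}\|I_ky-y\|_1\le C_bh^s\big(\|\xi_1\|_s+\|\eta\|_s\big),\\
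\|\delta\psi\|_{1+s}&\le C_b\|\kappa(x_0)(I_kp-p)\|_{1+s}\le C_bh^s\big(\|\xi_2\|_{2s}+\|\psi\|_{2s}\big).
\end{aligned}
$$

Finally, $I_k$ commutes with $\widehat{\mathbb E}$. By (12), $\delta\xi_2=G^{-1}(I_k(G\xi_2)-G\xi_2)$, where $G$ is $\sigma m^{-1/2}$ divided by its value at $x_0$. In particular, $\delta\xi_2$ does not involve $\psi$, and

$$
\|\delta\xi_2\|_1+\tau^{1/2}\|\delta\xi_2\|\le C_b\big(h^s\|\xi_2\|_s+h\tau^{1/2}\|\xi_2\|\big).\qquad∎
$$

### 4.3 Comparison of the cycles

The coupling $\mathcal K_0(\mathbf z,\mathbf z')$ is not small on the levels with $\tau h_k^2>1$, so we remove it by a triangular transformation. Define $W$ by $\widehat{\mathcal S}(W\mathbf z,\cdot)=\mathcal K_0(\mathbf z,\cdot)$. By (13) and Lemma 6,

$$
\|W\mathbf z\|_{Z^0}\le C_b\|\psi\|_1,\qquad\|W\mathbf z\|_{Z^s}\le C_b\|\mathbf z\|_{Z^0}. \tag{18}
$$

The vector $W\mathbf z$ depends only on $\psi$ and has only a $\xi$ component. Thus $W^2=0$, and $\Lambda=I+W$ has inverse $I-W$.

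Let $\widehat T_k,\widehat P_k$ be the operators of $\widehat{\mathcal S}$. For the operators of (6), write $\widetilde T_k=J^{-1}T_kJ$, and define $\widetilde P_k$ and $\widetilde E$ likewise. Their variational definitions extend them to $Z^0$.

**Lemma 8 (Approximate decoupling).** *If $h_0\le1/C_b$ for a suitable $C_b$, then, in the operator norm of $Z^0$,*

$$
\|\Lambda\widetilde T_k\Lambda^{-1}-\widehat T_k\|+\|\Lambda\widetilde P_k\Lambda^{-1}-\widehat P_k\|\le C_bh_k^s, \tag{19}
$$

$$
\|\Lambda\widetilde E\widetilde P_L\Lambda^{-1}-\widehat E\widehat P_L\|\le C_bh_0^s. \tag{20}
$$

*Proof.* Write $h=h_k$, and let $\|\mathbf z\|_{Z^0}=1$. Constants in $O(\cdot)$ are of the form $C_b$, and vectors are measured in $Z^0$.

*The smoothers.* For $\mathbf v=(\eta,\xi,\psi)\in Z_k$, set

$$
|\mathbf v|_k^2=h^{2s-2}\|\eta\|^2+(h^{-2}+\tau)\|\xi\|^2+h^{-2s-2}\|\psi\|^2.
$$

Then $|\mathbf v|_k^2\simeq\sum_i|\mathbf v^{[i]}|_k^2$, and (H3) gives

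$$
\|\mathbf v\|_{Z^0}\le C_b|\mathbf v|_k,\qquad\|\mathbf v\|_{1-2s}+\|\psi\|_1\le C_bh^s|\mathbf v|_k. \tag{21}
$$

The nodal form $\widehat{\mathcal S}_k(\mathbf v,\mathbf v')=\sum_i\widehat{\mathcal S}(\mathbf v^{[i]},\mathbf v'^{[i]})$ has a uniformly bounded inverse in this norm. Indeed, it equals $B_k$ on $\xi$, and it pairs $\eta$ with $\psi$ through a diagonal weight comparable to $h^{-2}=h^{s-1}h^{-s-1}$.

We have $\widetilde T_k\mathbf z=(I+\Delta_k)\mathbf v$, where $\mathbf v\in Z_k$ satisfies, for all $\mathbf v'\in Z_k$,

$$
\sum_i\widetilde{\mathcal S}\big((I+\Delta_k)\mathbf v^{[i]},(I+\Delta_k)\mathbf v'^{[i]}\big)=\widetilde{\mathcal S}\big(\mathbf z,(I+\Delta_k)\mathbf v'\big).
$$

By Lemma 7, (13) and (21), the left side is $\widehat{\mathcal S}_k(\mathbf v,\mathbf v')+O(h^s)|\mathbf v|_k|\mathbf v'|_k$. The right side is

$$
(\widehat{\mathcal S}+\mathcal K_0)(\mathbf z,\mathbf v')+O(h^s)|\mathbf v'|_k=\widehat{\mathcal S}(\Lambda\mathbf z,\mathbf v')+O(h^s)|\mathbf v'|_k.
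$$

For small $h_0$, it follows that $|\mathbf v|_k\le C_b$ and $|\mathbf v-\widehat T_k\Lambda\mathbf z|_k\le C_bh^s$. Both $\Delta_k\mathbf v$ and $W\mathbf v$ are $O(h^s)$, by Lemma 7, (18) and (21). Hence $\Lambda\widetilde T_k\mathbf z=\widehat T_k\Lambda\mathbf z+O(h^s)$.

*The projections.* The operators $\widehat P_k$ are uniformly bounded on $Z^0$, and (H3) gives

$$
\|\Phi-Q_k\Phi\|_{Z^0}\le C_bh^s\|\Phi\|_{Z^s}. \tag{22}
$$

Write $\widetilde P_k\mathbf z=(I+\Delta_k)\mathbf v$ and $\mathbf w=\mathbf z-\widetilde P_k\mathbf z$. By Lemma 6, there is $\Phi$ with $\|\Phi\|_{Z^s}\le C_b$ and $\widetilde{\mathcal S}(\mathbf w,\Phi)=\|\mathbf w\|_{Z^{-s}}$. Galerkin orthogonality allows us to subtract $(I+\Delta_k)Q_k\Phi$ from $\Phi$, so that

$$
\|\mathbf w\|_{Z^{-s}}\le C_bh^s\|\mathbf w\|_{Z^0}. \tag{23}
$$

For $\mathbf v'\in Z_k$, orthogonality also gives

$$
\widehat{\mathcal S}(\mathbf w,\mathbf v')=-\mathcal K(\mathbf w,\mathbf v')-\widetilde{\mathcal S}(\mathbf w,\Delta_k\mathbf v')=O(h^s)\|\mathbf w\|_{Z^0}\|\mathbf v'\|_{Z^0}.
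$$

Since $\widehat{\mathcal S}(\widehat P_k\mathbf w,\mathbf z')=\widehat{\mathcal S}(\mathbf w,\widehat P_k\mathbf z')$, Lemma 6 yields $\widehat P_k\mathbf w=O(h^s)\|\mathbf w\|_{Z^0}$. On the other hand, $(I-\widehat P_k)\mathbf w=(I-\widehat P_k)(\mathbf z-\Delta_k\mathbf v)$, and Lemma 7 gives $\Delta_k\mathbf v=O(h^s)(1+\|\mathbf w\|_{Z^0})$. For small $h_0$, we conclude that

$$
\|\mathbf w\|_{Z^0}\le C_b,\qquad \mathbf w=(I-\widehat P_k)\mathbf z+O(h^s).
$$

Now $W\mathbf w=O(h^s)$ by (18) and (23), while $(I-\widehat P_k)W\mathbf z=O(h^s)$ by (18) and (22). Therefore $\Lambda\mathbf w=(I-\widehat P_k)\Lambda\mathbf z+O(h^s)$, which completes the proof of (19).

*The cycles.* The partial products of $\widehat E$ are bounded on $Z^0$ by Lemmas 3(a) and 4. Since $\sum_kh_k^s\le C_bh_0^s$, estimate (20) follows from (19) and (3). ∎

We measure errors in the mesh-independent norm

$$
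\|(y,u,p)\|_\star^2=\|J^{-1}(y,p)\|_{Z^0}^2+\nu\|u-\nu^{-1}\widehat{\mathbb E}p\|^2.
$$

By (15), it satisfies $\|y\|^2+\nu\|u\|^2+\|\kappa p\|^2\le C\|(y,u,p)\|_\star^2$.

**Theorem 9 (Uniform convergence of the collective V-cycle).** *Let Assumption 1 hold, let $n_1+n_2\ge1$ and $0<\theta<2/(d+1)$, and let $\theta_0$ be as in Lemma 3. There are constants $q<1$ and $C_0$, depending only on $\mathcal D$, the mesh regularity, $\Gamma$, $\theta$, $n_1$ and $n_2$, and a constant $C_b$, with the following property. Suppose that $h_0\le1/C_b$, and that*

*(i) $\theta\le\theta_0$, with $\nu>0$ arbitrary, or*

*(ii) $\nu\ge C_0h_0^4\max\sigma^2$.*

*Then the error $\mathbf e^n$ after $n$ collective V-cycles for (1) satisfies*

$$
\|\mathbf e^n\|_\star\le C_b\,q^n\|\mathbf e^0\|_\star\qquad\text{for all }n\ge0.
$$

*In particular, the spectral radius of the iteration is at most $q$, for every number of levels, every number of samples and all positive weights.*

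*Proof.* In case (i) we apply Lemma 3(c). In case (ii) we have $\tau^2h_0^4\le h_0^4+1/C_0$, so Lemma 3(b) applies if $C_0$ and $C_b$ are large enough. Together with Lemma 4 for $r=\pm s$, this gives $\|(\widehat E\widehat P_L)^n\|\le C\hat q^{\,n}$ on $Z^0$. Here $\hat q<1$ does not depend on $b$ or $\beta$.

By (20) and (4),

$$
\|(\widetilde E\widetilde P_L)^n\|\le C_b\big(\hat q+C_bh_0^s\big)^n.
$$

The last bracket is at most $(1+\hat q)/2$ under a condition of the form $h_0\le1/C_b$. The space $J^{-1}X_L$ is invariant under $\widetilde E$, and $\widetilde P_L$ is the identity on it. Lemma 2 now gives the claim with $q=\max\{(1+\hat q)/2,\,1-\theta/2\}$. ∎

**Remark 1 (Coefficients constant in space).** Suppose that each $\kappa_j$ is constant, as in the analysis of [5], and take $m=\sigma/\sqrt\nu$ in (11). Then $J$ is constant, $\Delta_k=0$ and $\mathcal K=(\eta,\eta')$, so $\widetilde E$ is block triangular. For $N\ge2$,

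$$
\operatorname{spec}(E)=\operatorname{spec}(E^0)\cup\operatorname{spec}(E^m)\cup\overline{\operatorname{spec}(E^m)}.
$$

This identity holds for any damping and any number of levels. For $\theta\le\theta_0$, the spectral radius is therefore uniformly below one with no condition on $h_0$.

The rate $q$ depends on the random field only through $\Gamma$. This allows us to treat unbounded fields.

**Corollary 10 (Log-normal fields).** *Let $\kappa=e^g$, where $g$ is a Gaussian random element of $C^2(\overline{\mathcal D})$. Use $N$ independent samples with equal weights, and fix a sufficiently small $\theta$. There are deterministic constants $q<1$ and $C_1$ such that, almost surely and for all large $N$, the V-cycle has spectral radius at most $q$ for all $L$ and $\nu$, provided $h_0\le\exp(-C_1\sqrt{\log N})$. For $h_0$ of this order, one cycle costs $O(N\dim V_L)+N^{1+o(1)}$ operations.*

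*Proof.* By Fernique's theorem and the Borel–Cantelli lemma, Assumption 1 eventually holds with $b$ a fixed multiple of $\sqrt{\log N}$. By the strong law of large numbers in $C(\overline{\mathcal D})$, $\sigma^2$ converges uniformly to the positive function $\mathbb E[\kappa^{-2}]$. Hence a deterministic $\Gamma$ is eventually admissible, and Theorem 9(i) applies.

Smoothing costs $O(N)$ operations per node [5]. Eliminating states and adjoints solves the coarsest problem in $O(N(\dim V_0)^3)$ operations, and $\dim V_0=N^{o(1)}$. ∎

## 5 A problem with Lipschitz coefficients

We now show that Theorem 9 fails if Assumption 1 is weakened to a bound on $\|\nabla\log\kappa_j\|_{L^\infty}$. Let $\mathcal D=(0,1)$ and $L=1$, with uniform meshes of sizes $h$ and $2h\le\frac12$. Take two samples of weight $\frac12$,

$$
\kappa_\pm=1\pm g,\qquad g(x)=\gamma h\sin(\pi x/h).
$$

For $\gamma h\le\frac12$ we have $|\partial_x\log\kappa_\pm|\le2\pi\gamma$, uniformly in $h$.

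**Theorem 11 (Divergence of the two-level method).** *Let $\theta\in(0,1]$ and $\bar n\ge1$. There are $c,\gamma_0>0$, depending only on $\theta$ and $\bar n$, such that the spectral radius of $E$ is at least $c\gamma^2>1$ whenever $\gamma\ge\gamma_0$, $\gamma h\le c$ and $\nu\le ch^4$.*

*Proof.* Write $y_\pm=w\pm\eta$ and $p_\pm=\sqrt\nu\,\chi\pm\psi$. We represent forms on $X_1$ by symmetric matrices, in an orthonormal basis for

$$
|\mathbf x|^2=\|w\|^2+\|\chi\|^2+\|\eta\|^2+h^{-4}\|\psi\|^2.
$$

Set $\delta=\gamma h+\sqrt\nu/h^2$. By the inverse inequality, $\mathcal S=\mathcal S^0+O(\delta)$, where

$$
\mathcal S^0=(w,w')-(\chi,\chi')+(\eta,\eta')+(\partial_x\eta,\partial_x\psi')+(\partial_x\psi,\partial_x\eta').
$$

The nodal block diagonals satisfy $\mathcal B=\mathcal B^0+O(\delta)$, and both $\mathcal S^0$ and $(\mathcal B^0)^{-1}$ are uniformly bounded. For small $\delta$,

$$
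(I-\theta T_1)^{\bar n}=I-\mathcal R\mathcal S,\qquad\mathcal R=\theta\sum_{l=0}^{\bar n-1}(I-\theta\mathcal B^{-1}\mathcal S)^l\mathcal B^{-1}=\mathcal R^0+O(\delta).
$$

The matrix $\mathcal R$ is symmetric and bounded. By the mass matrix bound used in Lemma 2, the $w$ block of $\mathcal R^0$ is at least $\frac\theta2I$.

For large $\lambda$, consider the symmetric matrix

$$
\mathcal S_\lambda=\mathcal S(I-\lambda^{-1}\mathcal R\mathcal S)^{-1}=\mathcal S+\lambda^{-1}\mathcal S\big(\mathcal R^0+O(\delta+\lambda^{-1})\big)\mathcal S.
$$

We show that its inertia on $X_0$ changes with $\lambda$. Let $\varphi\in V_0$ interpolate $x(1-x)$, and let $\mathbf x_*\in X_0$ have $\psi=\varphi$ and all other components zero. Then $\mathcal S\mathbf x_*=\mathbf r_\eta+\mathbf r_w$, where the two vectors represent the functionals $(\partial_x\varphi,\partial_x\eta)$ and $(g\,\partial_x\varphi,\partial_xw)$.

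The slope of $\varphi$ jumps by $-4h$ at each coarse node, so $|\mathbf r_\eta|\le C$. Let $\varphi_l$ be the slope on the $l$-th coarse element, and $w_i$ the fine nodal values. Then

$$
(g\,\partial_x\varphi,\partial_xw)=\frac{2\gamma h}\pi\sum_l\varphi_l\,(2w_{2l+1}-w_{2l}-w_{2l+2}).
$$

This vanishes for $w\in V_0$. Choosing $w_{2l+1}=\varphi_l$ and $w_{2l}=0$ shows that $|\mathbf r_w|\ge c\gamma$, since $\|\partial_x\varphi\|\ge\frac12$.

Take $\mathbf x=(y,0)+t\mathbf x_*$ with $y\in V_0^2$ and $t\in\mathbb R$. Then

$$
\mathbf x^\top\mathcal S\mathbf x\ge\tfrac12\|y\|^2-Ct^2,\qquad|\mathcal S\mathbf x-t\mathbf r_w|\le C(\|y\|+|t|).
$$

For small $\delta+\lambda^{-1}$, Young's inequality gives

$$
\mathbf x^\top\mathcal S_\lambda\mathbf x\ge\Big(\frac12-\frac C\lambda\Big)\|y\|^2+\Big(\frac{c\gamma^2}\lambda-C\Big)t^2.
$$

Choose $\lambda_1=c_1\gamma^2$ with $c_1$ small, and then $\gamma_0$ large. The restriction of $\mathcal S_{\lambda_1}$ to $X_0$ has at least $2\dim V_0+1$ positive eigenvalues.

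As $\lambda\to\infty$, the restriction of $\mathcal S_\lambda$ tends to that of $\mathcal S$. The latter is nonsingular, and it has at most $2\dim V_0$ positive eigenvalues because it is nonpositive on $\{y=0\}$. Hence, for some $\lambda>\lambda_1$, the restriction of $\mathcal S_\lambda$ has a null vector $\mathbf x_0\ne0$.

Set $\mathbf x=(I-\lambda^{-1}\mathcal R\mathcal S)^{-1}\mathbf x_0$. Then $P_0\mathbf x=0$ and $(I-P_0)\mathcal R\mathcal S\mathbf x=\lambda\mathbf x$. Thus $1-\lambda$ is an eigenvalue of $(I-P_0)(I-\theta T_1)^{\bar n}$, which has the same spectrum as $E$. ∎

## 6 Conclusion

For distributed controls, the suitably damped collective V-cycle converges uniformly in the mesh size, the number of levels, the number of samples and the regularization parameter, once the coarsest mesh resolves the random field. Hölder continuity of the coefficient gradients is sufficient for this, and their boundedness is not. For larger damping parameters $\theta<2/(d+1)$ and very small $\nu$, we have not proved convergence. Lemma 8 reduces that question to the single scalar cycle $E^m$.
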